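\documentclass[10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Col}{Col}

\title{Ring Decomposition for Low-rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ma and Cheng expressed the minimum rank of an incomplete matrix through its sub-clusters when these share a single column. We extend their theorem, over every field, to any number of shared rows and columns, arranged in groups along any bipartite ring graph. Such graphs include all forests, even cycles and bipartite outerplanar graphs. When the known entries form complete blocks, the result is a closed formula in ranks of explicit matrices, and an optimal completion can be found with polynomially many field operations. In particular, we solve the cyclic rank completion problem for blocks of arbitrary size and rank. We also show that the formula holds for all matrices with a given block pattern if and only if the pattern is a ring graph.
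\end{abstract}

\section{Introduction}

Suppose that some entries of a matrix $M$ over a field $\F$ are known, and the others are to be chosen to make the rank as small as possible. The least rank is written $\mr M$. Finding it is a basic task in collaborative filtering and index coding, and it is NP-hard in general \cite{peeters}. One would therefore like to cut $M$ into pieces and recover $\mr M$ from them. Ma and Cheng \cite{mc} did so for pieces that share nothing (their Theorem 3.1) and for pieces, called sub-clusters, that share one conjoined column (their Theorem 4.1).

Several other ways of joining pieces have been studied. Woerdeman found the minimum rank for block triangular patterns \cite{w87} and for banded patterns \cite{w93}. The latter result is a case of a conjecture of Cohen, Johnson, Rodman and Woerdeman \cite{cjrw} on patterns with no chordless cycle longer than four. Bernstein, Blekherman and Sinn \cite{bbs} treated gluing along a complete block for generic entries. Perles and Weinstein \cite{pw} gave separator algorithms over finite fields, with running time exponential in the square of the separator size.

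Longer cycles bring an obstruction that triangular subpatterns do not detect. For a cycle of $2n$ invertible $k\times k$ blocks, Grossmann and Woerdeman \cite{gw} proved $\mr M\ge (nk-d)/(n-1)$, where $d$ is the dimension of the fixed space of an alternating product of the blocks. They proved equality in special cases and found the fractional minimum rank of scalar cycles. Cohen and Pereira gave upper bounds for cycles with invertible blocks \cite{cp1} and with general blocks \cite{cp2}; we cite these two papers from memory. We know of no earlier exact formula for a cycle with general blocks.

In this paper, we find that formula and use it to prove a general decomposition theorem, Theorem \ref{thm:main}. The conjoined rows and columns may be arbitrarily many, and their groups may form many cycles. The theorems of \cite{mc} quoted above are the cases of no group and of one group with one column. For complete blocks we obtain $\mr M=\lceil\rho\rceil$, where $\rho$ is an explicit maximum over the vertices, edges and chordless cycles of the block pattern. No assumption is made on the field, the size of the groups or the values of the entries.

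Section \ref{sect:emb} sets up the notation and the gluing step. Section \ref{sect:ring} solves the problem for one cycle, which is the heart of the argument. Section \ref{sect:main} contains the main theorem and the algorithm. Section \ref{sect:sharp} shows that the formula extends to no other block pattern.

\section{Minimum Rank and Embedding}
\label{sect:emb}

A \emph{line} is a row or a column, and $?$ marks unknown entries. Matrices with no rows or no columns are allowed. An \emph{$r$-assignment} for $M$ gives each line a vector in $\F^r$, so that each known entry is the dot product of the vectors of its row and its column. By rank factorization,
\begin{equation}
\mr M\le r \iff M \mbox{ has an $r$-assignment}.
\label{eq:assign}
\end{equation}
Our graphs are finite, simple and bipartite, with row vertices and column vertices. In an edge $ij$, the row vertex is $i$. A \emph{clique} is thus empty, a single vertex, or an edge with its two ends.

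\begin{definition}
A \emph{system} $X$ on a graph $G$ consists of a finite-dimensional space $X_v$ for each vertex $v$ and a bilinear form $X_{ij}$ on $X_i\times X_j$ for each edge $ij$. An \emph{$r$-embedding} of $X$ is a family of injective linear maps $f_v:X_v\to\F^r$ such that
\[
f_i(\xi)\cdot f_j(x)=X_{ij}(\xi,x)\qquad\mbox{for each edge $ij$ and all } \xi\in X_i,\ x\in X_j .
\]
The \emph{load} of the edge $ij$ is $\dim X_i+\dim X_j-\rank X_{ij}$.
\end{definition}

After choosing bases, we regard the forms as matrices and call them blocks. An $r$-embedding can be restricted to a subgraph, and also to subspaces of the $X_v$.

\subsection{Trimming}

Let the lines of $M$ be divided into groups $L_v$, one for each vertex of $G$, with rows at row vertices and columns at column vertices. We say that $M$ has \emph{block pattern} $G$ if the block $M_{ij}$ is complete when $ij$ is an edge, and entirely unknown otherwise.

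Let $J_v\subseteq\F^{L_v}$ be the space of linear dependencies among the known parts of the lines in $L_v$. The blocks induce a system $X^M$ with $X^M_v=\F^{L_v}/J_v$. Concretely, $X^M$ is obtained by keeping in each group a maximal set of lines with independent known parts. This is an instance of the trimming in \cite{mc}. We call $M$ \emph{trimmed} if every $J_v$ is zero.

\begin{lem}
\label{lem:trim}
If $M$ has block pattern $G$, then $\mr M\le r$ iff $X^M$ has an $r$-embedding.
\end{lem}

\begin{proof}
An $r$-assignment extends to linear maps $\phi_v:\F^{L_v}\to\F^r$, and $\ker\phi_v\subseteq J_v$. Restricting each $\phi_v$ to a complement of $J_v$ gives an $r$-embedding. Conversely, composing an $r$-embedding with the quotient maps gives an $r$-assignment.
\end{proof}

\subsection{Equivalence of Embeddings}

Let $T\in GL_r(\F)$. Applying $T$ to all column vectors and $(T^t)^{-1}$ to all row vectors preserves their dot products. Two embeddings related in this way are \emph{equivalent}. The next lemma is standard linear algebra, and its first part is a form of the $2\times2$ block formula of \cite{w87}.

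\begin{lem}
\label{lem:edge}
A system on a single edge has an $r$-embedding iff its load is at most $r$. Any two $r$-embeddings of a system on a clique are equivalent.
\end{lem}

\begin{proof}
Let $p=\dim X_i$, $q=\dim X_j$ and $k=\rank X_{ij}$. Smaller cliques are covered by taking $p$ or $q$ to be zero. Choose bases $(\xi_s)$ and $(x_t)$ so that $X_{ij}(\xi_s,x_t)$ is $1$ if $s=t\le k$, and $0$ otherwise.

Given an embedding, the map $\pi:\F^r\to\F^p$, $\pi(w)=(f_i(\xi_s)\cdot w)_s$, is onto. Its kernel contains the independent vectors $f_j(x_t)$, $k<t\le q$. Hence $r-p\ge q-k$. Extend these vectors to a basis of $\ker\pi$. Add $f_j(x_1),\dots,f_j(x_k)$, which are preimages of $e_1,\dots,e_k$, and add any preimages of $e_{k+1},\dots,e_p$.

In the resulting basis of $\F^r$, the matrices of $f_j$ and $\pi$ depend only on $p,q,k,r$. So any two embeddings are equivalent. The same matrices define an embedding whenever $r\ge p+q-k$.
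\end{proof}

\begin{cor}
\label{cor:glue}
Let $G=G_1\cup G_2$, where $G_1\cap G_2$ is a clique. A system on $G$ has an $r$-embedding iff its restrictions to $G_1$ and $G_2$ do.
\end{cor}

\begin{proof}
Replace the embedding on $G_2$ by an equivalent one that agrees on the clique with the embedding on $G_1$.
\end{proof}

\section{Rings}
\label{sect:ring}

A \emph{ring} is a system on a cycle of length $2n$, $n\ge2$. Write its row spaces as $R_i=\F^{d_i}$ and its column spaces as $C_j=\F^{c_j}$, with indices modulo $n$. Let $A_i$ be the block on $R_i\times C_i$ and $B_i$ the block on $R_i\times C_{i+1}$. Put
\begin{equation}
\Delta=\begin{pmatrix}
A_1&-B_1&&\\
&A_2&\ddots&\\
&&\ddots&-B_{n-1}\\
-B_n&&&A_n
\end{pmatrix},
\end{equation}
with zeros in the blank positions.

\begin{definition}
\label{def:psi}
Let $\Gamma=\ker\Delta\subseteq\bigoplus_j C_j$ and $\Lambda=\ker\Delta^t\subseteq\bigoplus_i R_i$, and set
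\begin{align*}
\Gamma_j&=\{x\in\Gamma : x_j=0\}, & \gamma&=\max_j\dim\Gamma_j,\\
\Lambda_i&=\{\xi\in\Lambda : \xi_i=0\}, & \lambda&=\max_i\dim\Lambda_i.
\end{align*}
The \emph{weight} of the ring is
\begin{equation}
\Psi=\rank\Delta+\gamma+\lambda .
\end{equation}
\end{definition}

Thus $\gamma$ is the largest nullity of $\Delta$ with one block column deleted, and $\lambda$ is the same quantity for $\Delta^t$. The weight does not depend on the bases, or on the starting point and direction of the numbering. It is also unchanged when rows and columns exchange roles.

We will enlarge a ring, one line at a time, until all its spaces have dimension $r$. To \emph{adjoin a column} to $C_1$ is to replace $A_1$ by $[A_1\,|\,z]$ and $B_n$ by $[B_n\,|\,y]$. This adds to $\Delta$ the column
\begin{equation}
w=(z,0,\dots,0,-y).
\label{eq:w}
\end{equation}
Lines are adjoined at other vertices in the same way. Primes refer to the enlarged ring.

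\begin{lem}
\label{lem:step}
Adjoining a line gives $\Psi\le\Psi'\le\Psi+1$. More precisely, for the column \eqref{eq:w}:
\begin{itemize}
\item[(a)] if $w\notin\Col\Delta$, then $\rank\Delta'=\rank\Delta+1$, $\gamma'=\gamma$ and $\lambda'\in\{\lambda-1,\lambda\}$;
\item[(b)] if $w\in\Col\Delta$, then $\rank\Delta'=\rank\Delta$, $\lambda'=\lambda$ and $\gamma'\in\{\gamma,\gamma+1\}$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\Lambda'_i=\Lambda_i\cap w^\perp$, and $\Gamma_j$ is the subspace of $\Gamma'_j$ on which the new coordinate vanishes. In (a), the new coordinate vanishes on all of $\Gamma'$. In (b), $\Lambda\subseteq w^\perp$. Rows are handled by transposition.
\end{proof}

The new line will have to avoid many subspaces at once. The next lemma makes this possible even over the field with two elements.

\begin{lem}
\label{lem:chains}
Let $(P_l)$ be an increasing and $(Q_l)$ a decreasing finite sequence of subspaces of a finite-dimensional space $V$, with the same index set.
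\begin{itemize}
\item[(a)] Some linear functional on $V$ is nonzero on every nonzero $P_l\cap Q_l$.
\item[(b)] Some vector of $V$ lies outside every $P_l+Q_l$ that is different from $V$.
\end{itemize}
\end{lem}

\begin{proof}
There is a basis of $V$ such that each $P_l$ and each $Q_l$ is spanned by a subset of it. Indeed, refine both chains to complete flags and take a basis for each flag. By Gaussian elimination, the transition matrix is a permutation matrix multiplied on both sides by invertible upper triangular matrices (the Bruhat decomposition). Absorbing the triangular factors makes the two bases equal up to order.

Each $P_l\cap Q_l$ and each $P_l+Q_l$ is then spanned by basis vectors. For (a), take the functional equal to $1$ on every basis vector. For (b), take the sum of all basis vectors.
\end{proof}

\begin{thm}
\label{thm:ring}
A ring of length $2n$ has an $r$-embedding iff every edge has load at most $r$ and
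\[
\Psi\le(n-1)r .
\]
\end{thm}

\begin{proof}
Suppose there is an $r$-embedding. The loads are at most $r$ by Lemma \ref{lem:edge}. The embedding places our ring inside the ring whose spaces are all $\F^r$ and whose blocks are all $I_r$. In suitable bases, that ring is obtained from ours by adjoining lines. It has $\rank\Delta=(n-1)r$ and $\gamma=\lambda=0$. So Lemma \ref{lem:step} gives $\Psi\le(n-1)r$.

For the converse, call a ring \emph{admissible} if it satisfies the stated inequalities. The load of an edge is at least the dimension at either end, so an admissible ring has all dimensions at most $r$.

Suppose first that all dimensions equal $r$. The load inequalities make every block invertible, so each projection $\Gamma\to C_j$ is injective. Since $\rank\Delta\le(n-1)r$, we have $\dim\Gamma\ge r$, and these projections are isomorphisms. Map $C_j$ to $\Gamma$ by the inverse of the projection. Map $\xi\in R_i$ to the functional
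\[
x\mapsto \xi^tA_ix_i=\xi^tB_ix_{i+1}\qquad(x\in\Gamma).
\]
In a basis of $\Gamma$ and its dual basis, these maps form an $r$-embedding.

It remains to show that if some dimension is below $r$, then a line can be adjoined so that the ring stays admissible. Repeating this step leads to the case just treated, and the embedding found there restricts to the original ring.

If $c_1<r$, then adjoining the column \eqref{eq:w} keeps all loads at most $r$ provided that
\begin{equation}
\begin{split}
&z\notin\Col A_1,\mbox{ unless $A_1$ has full row rank;}\\
&y\notin\Col B_n,\mbox{ unless $B_n$ has full row rank.}
\end{split}
\label{eq:safe}
\end{equation}
Indeed, each of the two affected loads either stays the same or becomes $c_1+1$. We distinguish three cases.

\medskip\noindent
\emph{Case 1: $\lambda>0$ or $\gamma>0$.}
By transposition, assume $\lambda>0$. The spaces $\Lambda_i$ have zero intersection, so they are not all equal. Rotate the numbering so that $\Lambda_n\ne\Lambda_1$. Then
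\begin{equation}
\dim(\Lambda_1\cap\Lambda_n)<\lambda .
\label{eq:small}
\end{equation}
The space $\Lambda$ is defined by the equations
\begin{equation}
B_{j-1}^t\xi_{j-1}=A_j^t\xi_j,\qquad 1\le j\le n .
\label{eq:left}
\end{equation}
If $c_1=r$, the load inequalities would make $A_1^t$ and $B_n^t$ injective, and the equation with $j=1$ would give $\Lambda_n=\Lambda_1$. Hence $c_1<r$.

For $1\le l\le n$, define two subspaces.
\begin{itemize}
\item $Z_l\subseteq R_1$ consists of the first terms of sequences $(\xi_1,\dots,\xi_l)$ that have $\xi_l=0$ and satisfy \eqref{eq:left} for $1<j\le l$.
\item $Y_l\subseteq R_n$ consists of the last terms of sequences $(\xi_l,\dots,\xi_n)$ that have $\xi_l=0$ and satisfy \eqref{eq:left} for $l<j\le n$.
\end{itemize}
Put also $Z_0=0$, $Y_0=R_n$, $Z_{n+1}=R_1$ and $Y_{n+1}=0$. Padding sequences with zeros shows that $Z_l$ increases and $Y_l$ decreases. Let
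\[
D=\{(\xi_1,\xi_n): A_1^t\xi_1=B_n^t\xi_n\},\qquad
P_l=D\cap(Z_l\oplus R_n),\qquad Q_l=D\cap(R_1\oplus Y_l).
\]
Then
\[
P_0\cap Q_0=0\oplus\ker B_n^t,\qquad P_{n+1}\cap Q_{n+1}=\ker A_1^t\oplus0 .
\]
For $1\le l\le n$, joining the two sequences at $\xi_l=0$ shows that $P_l\cap Q_l$ is the image of $\Lambda_l$ under $\xi\mapsto(\xi_1,\xi_n)$. By \eqref{eq:small}, this image is nonzero whenever $\dim\Lambda_l=\lambda$.

Apply Lemma \ref{lem:chains}(a) in $R_1\oplus R_n$, and write the functional as $z^t\xi_1-y^t\xi_n$. The indices $0$ and $n+1$ give \eqref{eq:safe}. The other indices show that $w$ is not orthogonal to any $\Lambda_l$ of dimension $\lambda$. Thus $w\notin\Col\Delta$ and $\lambda'=\lambda-1$. Lemma \ref{lem:step}(a) gives $\Psi'=\Psi$.

\medskip
In the other two cases, we rotate and transpose so that $c_1<r$.

\medskip\noindent
\emph{Case 2: $\gamma=\lambda=0$ and $\Psi<(n-1)r$.}
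Choose any $y,z$ satisfying \eqref{eq:safe}. Then $\Psi'\le\Psi+1\le(n-1)r$.

\medskip\noindent
\emph{Case 3: $\gamma=\lambda=0$ and $\Psi=(n-1)r$.}
Now $\rank\Delta=(n-1)r$, so
\begin{equation}
\dim\Gamma=r-\sum_{j=1}^n(r-c_j).
\label{eq:dimG}
\end{equation}
Let
\[
S=\Big\{x\in\bigoplus_jC_j : (\Delta x)_i=0\mbox{ for }1<i<n\Big\}.
\]
We will take $w=\Delta x$ for some $x\in S$, so that $z=(\Delta x)_1$ and $y=-(\Delta x)_n$. For $2\le l\le n$, put
\begin{align*}
P_l&=\Gamma+\{x\in S: x_l=\dots=x_n=0\},\\
Q_l&=\Gamma+\{x\in S: x_2=\dots=x_l=0\}.
\end{align*}
Put also $P_1=Q_{n+1}=0$ and
\[
Q_1=\{x\in S:(\Delta x)_1\in\Col A_1\},\qquad
P_{n+1}=\{x\in S:(\Delta x)_n\in\Col B_n\}.
\]
These are subspaces of $S$, with $P_l$ increasing and $Q_l$ decreasing. If $x\in S$ and $x_l=0$, then the parts of $x$ before and after position $l$ both lie in $S$. Therefore
\begin{equation}
P_l+Q_l=\Gamma+\{x\in S:x_l=0\},\qquad 2\le l\le n.
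\label{eq:sum}
\end{equation}

We claim that the spaces \eqref{eq:sum} are proper in $S$. Deleting the vertex $C_1$ leaves a path, which has an $r$-embedding by Lemma \ref{lem:edge} and Corollary \ref{cor:glue}. Let $f_j$ be its map on $C_j$, and let $U=\bigcap_{j=2}^nf_j(C_j)$. By \eqref{eq:dimG} and $c_1<r$,
\[
\dim U\ge r-\sum_{j=2}^n(r-c_j)>\dim\Gamma .
\]
For $u\in U$, the vector $(0,f_2^{-1}u,\dots,f_n^{-1}u)$ lies in $S$. So the projection of $S$ to $C_l$ has dimension greater than $\dim\Gamma$. The projection of \eqref{eq:sum} has dimension at most $\dim\Gamma$, which proves the claim.

Since $\Lambda_n=0$, the first $n-1$ block rows of $\Delta$ form a matrix of full row rank. Hence $x\mapsto(\Delta x)_1$ maps $S$ onto $\F^{d_1}$, and $Q_1\ne S$ unless $A_1$ has full row rank. Likewise, $\Lambda_1=0$ gives $P_{n+1}\ne S$ unless $B_n$ has full row rank.

Choose $x\in S$ by Lemma \ref{lem:chains}(b). Then \eqref{eq:safe} holds, and $x$ lies in none of the spaces \eqref{eq:sum}. With the new coordinate written last,
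\[
\Gamma'=\{(g-tx,\,t): g\in\Gamma,\ t\in\F\}.
\]
An element of $\Gamma'_l$ must have $t=0$. For $l=1$ this is because $t$ is a coordinate of the enlarged $C_1$. For $l\ge2$, a nonzero $t$ would put $x$ in \eqref{eq:sum}. Thus $\Gamma'_l=\Gamma_l=0$ for all $l$, and Lemma \ref{lem:step}(b) gives $\Psi'=\Psi$.

\medskip
In each case the enlarged ring is admissible, as required.
\end{proof}

\begin{rem}
The terms $\gamma$ and $\lambda$ vanish for invertible blocks, but they are needed in general. Consider the trimmed matrix
\[
M=\left(\begin{array}{c|cc|cc}
1&1&0&?&?\\
0&0&1&?&?\\ \hline
?&0&1&1&0\\ \hline
0&?&?&0&1
\end{array}\right).
\]
Here $n=3$, every load is $2$, and $\rank\Delta/(n-1)=2$. However, $\gamma=1$ and $\lambda=0$, so $\Psi=5$ and $\mr M=3$. The lower bound can be checked by hand. In a completion of rank $2$, row 3 would equal row 2, and row 4 would be a multiple of row 2. The last two columns rule this out.
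\end{rem}

\section{Ring Decomposition}
\label{sect:main}

\begin{definition}
The bipartite \emph{ring graphs} form the smallest class that contains the cliques and the even cycles, and contains $G_1\cup G_2$ whenever it contains $G_1$ and $G_2$ and $G_1\cap G_2$ is a clique.
\end{definition}

The name comes from \cite{grv}. Forests, bipartite cacti and bipartite outerplanar graphs are ring graphs.

For a system $X$ on any graph $G$, define
\begin{equation}
\rho(X)=\max\left\{\max_v\dim X_v,\ \ \max_{ij}\big(\dim X_i+\dim X_j-\rank X_{ij}\big),\ \ \max_O\frac{\Psi_O}{n_O-1}\right\}.
\label{eq:rho}
\end{equation}
Here $ij$ runs over the edges and $O$ over the chordless cycles of $G$. The length of $O$ is $2n_O\ge4$, and $\Psi_O$ is the weight of the restriction of $X$ to $O$. An empty maximum is zero.

\begin{lem}
\label{lem:rho}
If $X$ has an $r$-embedding, then $r\ge\rho(X)$. The converse holds when $G$ is a ring graph.
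\end{lem}

\begin{proof}
For the first statement, restrict the embedding and use Lemma \ref{lem:edge} and Theorem \ref{thm:ring}. The same results give the converse for cliques and cycles. If $G=G_1\cup G_2$ and $G_1\cap G_2$ is a clique, then $G_1$ and $G_2$ are induced subgraphs. Restriction to them therefore does not increase $\rho$. Induction and Corollary \ref{cor:glue} finish the proof.
\end{proof}

We now allow the pieces themselves to be incomplete.

\begin{definition}
A \emph{decomposition of $M$ over $G$} divides the lines of $M$ into groups $L_v$ of \emph{conjoined lines}, one for each vertex of $G$, and sets $I_1,\dots,I_m$ of \emph{private lines}, where $m\ge0$. A group consists of rows or of columns according to its vertex, while $I_s$ may contain both. Each $I_s$ is attached to a clique $\sigma_s$ of $G$. The \emph{sub-cluster} $M_s$ is the submatrix formed by $I_s$ and the groups of $\sigma_s$. We require every known entry of $M$ to lie in a sub-cluster or in a block $M_{ij}$ with $ij$ an edge. These blocks and sub-clusters may have unknown entries anywhere.
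\end{definition}

\begin{definition}
A \emph{boundary choice} $\theta$ consists of a completion $\bar M_{ij}$ of each edge block and a subspace $K_v\subseteq\F^{L_v}$ for each vertex, such that $\bar M_{ij}K_j=0$ and $\bar M_{ij}^tK_i=0$ for every edge. It induces a system $X^\theta$ with spaces $\F^{L_v}/K_v$.

For a completion $N$ of $M_s$ and $v\in\sigma_s$, let $K_v(N)\subseteq\F^{L_v}$ be the space of linear dependencies among the lines $L_v$ of $N$. Call $N$ \emph{compatible} with $\theta$ if $K_v\subseteq K_v(N)$ for all $v\in\sigma_s$ and, when $\sigma_s$ is an edge $ij$, the corresponding block of $N$ is $\bar M_{ij}$. Put
\begin{equation}
\mu_s(\theta)=\min_{N\ \mathrm{compatible}}\Big(\rank N+\sum_{v\in\sigma_s}\dim\big(K_v(N)/K_v\big)\Big),
\label{eq:mu}
\end{equation}
with $\mu_s(\theta)=\infty$ if there is no such $N$.
\end{definition}

The number $\mu_s(\theta)$ depends only on $M_s$ and on the part of $\theta$ at $\sigma_s$. The sum in \eqref{eq:mu} generalizes the function $zero$ of \cite{mc}.

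\begin{thm}[Main theorem]
\label{thm:main}
Let $M$ be an incomplete matrix over any field, with a decomposition over a ring graph $G$. Then
\begin{equation}
\mr M=\min_\theta\ \max\big\{\lceil\rho(X^\theta)\rceil,\ \mu_1(\theta),\dots,\mu_m(\theta)\big\}.
\label{eq:main}
\end{equation}
If $M$ has block pattern $G$, then no minimization is needed:
\begin{equation}
\mr M=\lceil\rho(X^M)\rceil .
\label{eq:closed}
\end{equation}
\end{thm}

\begin{proof}
Formula \eqref{eq:closed} follows from Lemmas \ref{lem:trim} and \ref{lem:rho}. We prove the two inequalities in \eqref{eq:main}.

Let $r=\mr M$. Take an $r$-assignment, the completion $\bar M$ given by its dot products, and its linear extensions $\phi_v:\F^{L_v}\to\F^r$. The edge blocks of $\bar M$ and the spaces $K_v=\ker\phi_v$ form a boundary choice $\theta$. The $\phi_v$ induce an $r$-embedding of $X^\theta$, so $\lceil\rho(X^\theta)\rceil\le r$.

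The restriction $N$ of $\bar M$ to $M_s$ is compatible with $\theta$. Let $k=\rank N$, and let $U,V\subseteq\F^r$ be the spans of the vectors assigned to its rows and to its columns. The dot product on $U\times V$ has rank $k$. By Lemma \ref{lem:edge},
\[
r\ge k+(\dim U-k)+(\dim V-k).
\]
If $\sigma_s$ has a column vertex $j$, then $\phi_j$ embeds $K_j(N)/K_j$ in $V\cap U^\perp$, which has dimension $\dim V-k$. If it has a row vertex $i$, then likewise $\dim(K_i(N)/K_i)\le\dim U-k$. Hence $\mu_s(\theta)\le r$, and the right side of \eqref{eq:main} is at most $\mr M$.

Conversely, fix $\theta$ for which the maximum in \eqref{eq:main} is a finite number $r$. By Lemma \ref{lem:rho}, $X^\theta$ has an $r$-embedding $f$. It assigns vectors to all conjoined lines. We extend this assignment to each $I_s$ separately.

Let $N$ attain $\mu_s(\theta)$. Put $k=\rank N$, $a=\dim(K_i(N)/K_i)$ and $b=\dim(K_j(N)/K_j)$, where $i$ and $j$ are the row and column vertices of $\sigma_s$. If a vertex is absent, the corresponding number is zero and the conditions on it below are omitted. Factor $N=E^tF$, where $E$ and $F$ have $k$ rows. Then $\ker E=\ker N^t$ and $\ker F=\ker N$.

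Choose a matrix $E_1$ with $a$ rows and the same column indices as $E$, whose restriction to $K_i(N)$ has kernel $K_i$. Choose $F_1$ with $b$ rows in the same way for $K_j(N)$ and $K_j$. Since $k+a+b\le r$, we can form the matrices with $r$ rows
\[
\hat E=\begin{pmatrix}E\\E_1\\0\\0\end{pmatrix},\qquad
\hat F=\begin{pmatrix}F\\0\\F_1\\0\end{pmatrix}.
\]
Then $\hat E^t\hat F=N$. The kernel of $\hat E$ on $\F^{L_i}$ is exactly $K_i$, and that of $\hat F$ on $\F^{L_j}$ is exactly $K_j$. So they induce an $r$-embedding of $X^\theta$ restricted to $\sigma_s$. By Lemma \ref{lem:edge}, there is $T\in GL_r(\F)$ such that $(T^t)^{-1}\hat E$ and $T\hat F$ agree with $f$ on the groups of $\sigma_s$. Assign their remaining columns to the lines of $I_s$.

The sets $I_s$ are disjoint, and every known entry lies in an edge block or a sub-cluster. We have therefore built an $r$-assignment for $M$, and $\mr M\le r$ by \eqref{eq:assign}.
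\end{proof}

\subsection{Conjoined Rows and Columns}

The simplest case of the theorem has no cycle.

\begin{cor}
\label{cor:star}
Let $m\ge1$ and
\[
M=\begin{pmatrix}
A&U_1&\cdots&U_m\\
V_1&B_1&&?\\
\vdots&&\ddots&\\
V_m&?&&B_m
\end{pmatrix},\qquad
M_s=\begin{pmatrix}A&U_s\\V_s&B_s\end{pmatrix},
\]
where the named blocks are arbitrary incomplete matrices. Then $\mr M=\min_\theta\max_s\mu_s(\theta)$, where $\theta$ consists of a completion $\bar A$ of $A$, a subspace of $\ker\bar A$ and a subspace of $\ker\bar A^t$.
\end{cor}

\begin{proof}
Take $G$ and every $\sigma_s$ to be a single edge. If $\mu_1(\theta)$ is finite, the construction of $\hat E,\hat F$ gives a $\mu_1(\theta)$-embedding of $X^\theta$. So $\rho(X^\theta)\le\mu_1(\theta)$, and the first term of \eqref{eq:main} can be dropped.
\end{proof}

\begin{rem}
With no conjoined line, the corollary is \cite[Theorem 3.1]{mc}. Now take no conjoined row and one conjoined column, with parts $v_s$ and at least one nonzero known entry. The choice $K=\F$ makes some $\mu_s$ infinite, so $K=0$. The cost in \eqref{eq:mu} is then $\rank[\bar v_s\,|\,\bar B_s]$, plus one if $\bar v_s=0$. In \cite{mc}, $zero(v_s,B_s)$ is $1$ if every minimum rank completion has $\bar v_s=0$, and is $0$ otherwise. Thus
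\[
\mr M=\max_s\big(\mr[v_s\,|\,B_s]+zero(v_s,B_s)\big),
\]
which is \cite[Theorem 4.1]{mc}. Like that theorem, \eqref{eq:main} reduces the problem to the pieces, and it does not by itself give a fast algorithm when they are incomplete.
\end{rem}

\subsection{Complete Blocks}

Let $M\otimes I_b$ be obtained by replacing each known entry $a$ by $aI_b$, and each unknown entry by an unknown $b\times b$ block. The \emph{fractional minimum rank} of \cite{gw} is $\operatorname{fmr}M=\inf_b\mr(M\otimes I_b)/b$.

\begin{cor}
Suppose the block pattern of $M$ is a ring graph. Then $\mr M$ is unchanged by extension of the field, and
\[
\mr(M\otimes I_b)=\lceil b\,\rho(X^M)\rceil\qquad(b\ge1).
\]
In particular, $\operatorname{fmr}M=\rho(X^M)$, the infimum is attained, and $\mr M=\lceil\operatorname{fmr}M\rceil$.
\end{cor}

\begin{proof}
All ranks and dimensions in \eqref{eq:rho} are preserved by field extension, and are multiplied by $b$ on passing to $M\otimes I_b$. Apply \eqref{eq:closed}, and note that $\rho(X^M)$ is rational.
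\end{proof}

\begin{rem}
For one cycle of invertible $k\times k$ blocks, put $H=A_1^{-1}B_1\cdots A_n^{-1}B_n$. Then $\gamma=\lambda=0$ and $\Gamma\cong\ker(H-I)$, so
\[
\mr M=k+\left\lceil\frac{\rank(H-I)}{n-1}\right\rceil .
\]
This is the lower bound of \cite[Theorem 3.2]{gw}, rounded up. The invertible case is also the subject of \cite{cp1}, and we claim no priority for it.
\end{rem}

\subsection{A Completion Algorithm}

Let $M$ be given with a block pattern that is a ring graph. First trim each group. Then split the graph into components, at cut vertices, and at edges whose two ends separate it, until only cliques and cycles remain. Compute $r=\lceil\rho(X^M)\rceil$ from these pieces.

Embed each clique by Lemma \ref{lem:edge} and each cycle by the proof of Theorem \ref{thm:ring}. A cycle of length $2n$ needs at most $2nr$ new lines. Each new line is found by Gaussian elimination on matrices of order $O(nr)$. Finally, align the embeddings by Corollary \ref{cor:glue}, restore the trimmed lines, and take dot products.

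Since $r$ is at most the number of rows of $M$, this procedure finds a minimum rank completion deterministically, with a number of field operations polynomial in the size of $M$.

\section{Other Block Patterns}
\label{sect:sharp}

By Lemmas \ref{lem:trim} and \ref{lem:rho}, the inequality $\mr M\ge\lceil\rho(X^M)\rceil$ holds for every block pattern. We now show that equality for all $M$ characterizes ring graphs.

A \emph{theta} is a subdivision of $K_{2,3}$. A \emph{wheel} consists of a chordless cycle of length at least four, the rim, and one further vertex, the hub, with at least three neighbors on the rim. We use a theorem of Conforti, Cornu\'ejols, Kapoor and Vu\v{s}kovi\'c \cite{cckv}, also stated in \cite[Theorem 1.2]{bpv}. For triangle-free graphs it reads as follows: a graph with no induced theta or wheel is complete, is a cycle, or has a possibly empty clique whose removal leaves a disconnected graph.

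\begin{thm}
\label{thm:sharp}
Let $\F$ be any field and $G$ a bipartite graph. Formula \eqref{eq:closed} holds for every matrix over $\F$ with block pattern $G$ iff $G$ is a ring graph.
\end{thm}

\begin{proof}
One direction is Theorem \ref{thm:main}. Suppose $G$ is not a ring graph. By the quoted theorem and induction, it has an induced subgraph $G'$ that is a theta or a wheel.

We will construct a trimmed matrix with block pattern $G'$ whose system has no $r$-embedding, although its restriction to every chordless cycle has one. This is enough. Indeed, give each vertex outside $G'$ one line whose known entries are zero, and call the resulting matrix $M$. Then $X^M$ vanishes outside $G'$. Every edge of $G'$ lies on a chordless cycle of $G'$, so all dimensions and loads are at most $r$. A chordless cycle not contained in $G'$ meets $G'$ in disjoint paths, so it too has an $r$-embedding, by Corollary \ref{cor:glue}. Hence $\rho(X^M)\le r<\mr M$.

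\medskip\noindent
\emph{Theta.} Take $r=4$. By transposition, assume that a vertex $u$ of degree three is a row vertex. Give its neighbors $j_1,j_2,j_3$ the space $\F^2$, and all other vertices the space $\F^4$. Deleting $u,j_1,j_2,j_3$ leaves a tree. Put $I_4$ on every edge of that tree. On the edge $uj_s$ put $E_s$, and on the other edge at $j_s$ put $E'_s$, where
\[
E_1=E_1'=\begin{pmatrix}I_2\\0\end{pmatrix},\quad
E_2=E_2'=\begin{pmatrix}0\\I_2\end{pmatrix},\quad
E_3=\begin{pmatrix}I_2\\I_2\end{pmatrix},\quad
E_3'=\begin{pmatrix}I_2\\H\end{pmatrix},\quad
H=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
This matrix is trimmed.

In a $4$-embedding, the maps on the tree are invertible, and up to equivalence they are all the identity. Then $f_{j_s}=E'_s$, and $f_u^tE'_s=E_s$ for $s=1,2,3$. The first two equations force $f_u=I_4$, which contradicts the third.

On the other hand, $[E_s\,|\,E_t]$ and $[E'_s\,|\,E'_t]$ are invertible for $s\ne t$. So any two of the equations have an invertible solution $f_u$. This embeds each of the three cycles.

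\medskip\noindent
\emph{Wheel.} By transposition, assume that the hub is a column vertex. The rim has length $2n$ with $n\ge3$. Number it as in Section \ref{sect:ring}, with $R_1$ adjacent to the hub. Take $r=n$ and $k=n-1$. Let every rim block be $I_k$, except that $B_n=H$ is a Jordan block with eigenvalue $1$. Thus $\rank(H-I)=n-2$.

Adjoin to $R_1$ one extra row that is zero in both rim blocks. Give the hub one column, equal to $1$ in the extra row and to $0$ in all other known positions. This matrix is trimmed.

On the rim, all loads are at most $n$, and $\rank\Delta=nk-1$, $\gamma=0$, $\lambda=1$. So $\Psi=(n-1)n$, and the rim has an $n$-embedding by Theorem \ref{thm:ring}. Any other cycle omits a rim edge. Along the rest of the rim, change bases in the copies of $\F^k$ so that all $k\times k$ blocks become $I_k$. This does not affect the extra row or the hub. Now map each $\F^k$ to the first $k$ coordinates of $\F^n$, and map the extra row and the hub column to $e_n$. This embeds the cycle.

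Suppose the whole system has an $n$-embedding. Let $f_j$ be the $n\times k$ matrix of its map on $C_j$. The vectors of the $k$ original rows of $R_i$ are independent, so their annihilator $\ell_i\subseteq\F^n$ has dimension one. For each neighbor of the hub, $\ell_i$ is spanned by the nonzero vector of the hub column. There are at least three such neighbors, so $W=\sum_i\ell_i$ has dimension at most $n-2$.

The rim blocks give
\[
\Col(f_i-f_{i+1})\subseteq\ell_i\quad(i<n),\qquad \Col(f_nH-f_1)\subseteq\ell_n .
\]
Hence $\Col(f_1(H-I))\subseteq W$. The left side has dimension $n-2$, so it equals $W$, and therefore $\ell_1\subseteq\Col f_1$. But the original rows of $R_1$ pair with $C_1$ by $I_k$, so $\ell_1\cap\Col f_1=0$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{peeters}
R.~Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol.~16, pp.~417--431, 1996.

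\bibitem{mc}
R.~Ma and S.~Cheng, ``Decomposition approach for low-rank matrix completion,'' arXiv:1006.5252, 2010.

\bibitem{w87}
H.~J. Woerdeman, ``The lower order of lower triangular operators and minimal rank extensions,'' \emph{Integral Equations Operator Theory}, vol.~10, pp.~859--879, 1987.

\bibitem{w93}
H.~J. Woerdeman, ``Minimal rank completions of partial banded matrices,'' \emph{Linear Multilinear Algebra}, vol.~36, pp.~59--68, 1993.

\bibitem{cjrw}
N.~Cohen, C.~R. Johnson, L.~Rodman, and H.~J. Woerdeman, ``Ranks of completions of partial matrices,'' \emph{Oper. Theory Adv. Appl.}, vol.~40, pp.~165--185, 1989.

\bibitem{bbs}
D.~I. Bernstein, G.~Blekherman, and R.~Sinn, ``Typical and generic ranks in matrix completion,'' arXiv:1802.09513, 2018.

\bibitem{pw}
S.~A. Perles and O.~Weinstein, ``Efficient algorithms for minrank and index coding for low-treewidth graphs,'' arXiv:2612.09939, 2026.

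\bibitem{gw}
B.~Grossmann and H.~J. Woerdeman, ``Fractional minimal rank,'' \emph{Linear Multilinear Algebra}, vol.~69, no.~1, 2021; arXiv:1710.07343.

\bibitem{cp1}
N.~Cohen and E.~Pereira, ``The cyclic rank completion problem with regular blocks,'' \emph{Linear Multilinear Algebra}.

\bibitem{cp2}
N.~Cohen and E.~Pereira, ``The cyclic rank completion problem with general blocks,'' \emph{Linear Multilinear Algebra}.

\bibitem{grv}
I.~Gitler, E.~Reyes, and R.~H. Villarreal, ``Ring graphs and complete intersection toric ideals,'' \emph{Discrete Math.}, vol.~310, pp.~430--441, 2010.

\bibitem{cckv}
M.~Conforti, G.~Cornu\'ejols, A.~Kapoor, and K.~Vu\v{s}kovi\'c, ``Universally signable graphs,'' \emph{Combinatorica}, vol.~17, pp.~67--77, 1997.

\bibitem{bpv}
V.~Boncompagni, I.~Penev, and K.~Vu\v{s}kovi\'c, ``Clique-cutsets beyond chordal graphs,'' arXiv:1707.03252, 2017.

\end{thebibliography}
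\end{document}
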